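\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1} \ \textbf{#2.}\par\noindent}

\title[Extremals that come to rest do not oscillate]
{Extremals of analytic mechanical Lagrangians that come to rest do not oscillate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The optimality system of the Lagrangian $\frac12|x'|^2+Q(x)$ is considered on a real analytic submanifold of Euclidean space. This is Newton's equation without friction. The function $Q$ is real analytic and otherwise arbitrary. We prove that every solution which stays in a compact set and whose velocity tends to zero converges to one equilibrium without oscillating: every function of position and velocity that is analytic at the limit eventually has constant sign. In particular, the secants and the unit tangents converge. No minimality, nondegeneracy or isolation is assumed. The recently proved non-oscillation of analytic gradient trajectories with respect to analytic hypersurfaces is the special case $Q=\frac12|\grad f|^2$. The proof combines an almost contracting vector field adapted to $Q$ with an envelope construction in Hardy fields. An application to rotor balancing is given.
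\end{abstract}

\maketitle

\section{Introduction}

An active balancing device moves some masses around a rotor until their centrifugal forces cancel the imbalance. Gnuffi, Pighin and Sakamoto \cite{GPS} select this motion by minimizing $\int_0^\infty\frac12|x'|^2+Q(x)\,dt$, with $Q\geq0$ real analytic on a torus. They arrive at the optimality system
\begin{equation}\label{OS}
x''=\nabla Q(x),\qquad x'(t)\underset{t\to+\infty}{\longrightarrow}0 .
\end{equation}
For general $Q$, they show that minimizers converge to one steady state if $Q$ has finitely many zeros. The convergence is exponential if the Hessian at the limit is positive definite, as in the hyperbolic turnpike theory \cite{TZ}. However, with three or more masses in a head, the balanced configurations may form a singular continuum. Moreover, \eqref{OS} has solutions that are not optimal. With one degree of freedom, the phase portrait shows that every solution ends by moving monotonically to an equilibrium. Our purpose is to prove the same in every dimension.

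For gradient flows the corresponding question is classical. \L ojasiewicz \cite{Loj} proved that bounded trajectories of an analytic gradient have finite length. Kurdyka, Mostowski and Parusi\'nski \cite{KMP} proved Thom's conjecture that their secants converge. Their non-oscillation, conjectured by Moussu and Kurdyka, was proved very recently by Ding \cite{Ding}, and for definable potentials by Do, Jentzen and Kuckuck \cite{DJK}. For second order equations, convergence \cite{HJ} and the study of limit directions \cite{CH} rely on a nonzero friction coefficient (see \cite[Remark 2.7]{CH}). In the $n$-body problem, such a term is produced by the homogeneity of the potential \cite{WY}. In mechanics, solutions of \eqref{OS} that tend to an equilibrium are called asymptotic motions. They are studied in connection with the converse of the Lagrange--Dirichlet theorem \cite{Pal}. Yuan \cite{Yuan} has recently proved, for Euclidean kinetic energy, that they exist at every critical point of an analytic potential that is not a local minimum.

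In the present work we describe all these motions. We prove that a precompact solution of \eqref{OS} converges, and that it either lies in a given analytic hypersurface through its limit or eventually avoids it. Every gradient trajectory solves an equation of this form, so \cite[Theorem 1.1]{Ding} is a special case. The difficulty is that \eqref{OS} is conservative. There is no decreasing potential, and for a non-optimal solution there is no comparison with competitors either. A priori, the solution may bounce or move chaotically in the narrow wells of a degenerate potential.

Two tools are used. The first says that an arbitrary continuous function is touched from above, at arbitrarily large times, by an element of a Hardy field. It provides a regular moving frame in which an oscillation, however small, has unit size. In this frame the equation acquires a negative friction. The second tool is a vector field that follows the level sets of a time-dependent potential down to exponentially small scales and almost never expands distances. It is related to the virial fields of Palamodov \cite{Pal}. It shows that the motion of the wells cannot remove the energy supplied by the negative friction, and this excludes the oscillation. The first tool rests on the theory of maximal Hardy fields of Aschenbrenner, van den Dries and van der Hoeven \cite{ADH,MHF}, and its case division is modelled on \cite{Gaps}. Two elementary estimates in the construction of the second tool are versions of \cite[Lemmas 2.2 and 4.2]{Ding}.

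The paper is arranged as follows. Section \ref{sec:model} introduces the model. The main result is stated in subsection \ref{sub:main}. Subsection \ref{sub:hardy} collects facts on Hardy fields, and subsection \ref{sub:gen} presents the two tools and their dynamical consequences. The main result is proved in subsection \ref{sub:proof}. Section \ref{sec:concl} lists open questions. The two tools are constructed in the Appendix, which ends with the notation.

\section{The model}\label{sec:model}

Let $M\subset\R^n$ be a real analytic submanifold with the induced metric, and let $Q:M\to\R$ be real analytic. No sign is imposed on $Q$. An \textit{extremal} is a solution $x:[0,+\infty)\to M$ of the Euler--Lagrange equation of $\frac12|x'|^2+Q(x)$, that is, a motion on $M$ with potential energy $-Q$.

Let $\Pi$ be the nearest point projection onto $M$, which is analytic near $M$. We extend $Q$ as $Q\circ\Pi$ and set $h(x)=x-\Pi(x)$. The equation reads
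\begin{equation}\label{EL}
x''=\nabla Q(x)+D^2\Pi(x)(x',x')=\nabla Q(x)+\sum_{i=1}^n\mu_i\nabla h_i(x),\qquad h(x)=0,
\end{equation}
where $\mu=D^2\Pi(x)(x',x')$ is normal to $M$. The energy $\frac12|x'|^2-Q(x)$ is constant.

We say that an extremal \textit{comes to rest} if it stays in a compact subset of $M$ and $x'(t)\to0$. Every extremal that converges in $M$ comes to rest, because its velocity and acceleration are bounded.

The model covers all compact analytic Riemannian manifolds, by Nash's embedding theorem \cite{Nash}. It also covers the tails of convergent extremals in any analytic Riemannian manifold, by the local embedding theorem of Janet and Cartan \cite{Cartan}.

In the balancing problem, $M$ is a flat torus whose coordinates are the angles of the masses, and $Q$ is a multiple of the squared residual imbalance minus its minimum. Optimal trajectories exist and are extremals \cite{GPS}. They have $x'\in L^2$ and $x''$ bounded, so they come to rest.

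\section{The optimality system}

\subsection{Statement of the main result}\label{sub:main}

\begin{theorem}\label{main}
Let $M$ and $Q$ be real analytic, and let $x$ be an extremal that comes to rest. Then:
\begin{enumerate}
\item $x(t)$ converges to a critical point $\overline x$ of $Q$, and $\int_t^\infty|x'|=O(t^{-c})$ for some $c>0$;
\item for every real analytic function $g$ defined near $(\overline x,0)\in\R^{2n}$, the function $g(x(t),x'(t))$ is eventually positive, eventually negative or eventually zero.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Suppose in addition that $x$ is not constant. Then a tail of the curve of secants $(x-\overline x)/|x-\overline x|$ has finite length, and $x'/|x'|$ converges to the opposite of its limit. Every function of $(x,x')$ that is analytic at $(\overline x,0)$ is eventually monotone along the extremal.
\end{corollary}

In the balancing problem, with any number of masses, every optimal trajectory therefore converges to a single steady optimum. Each mass reverses its direction only finitely many times. The convergence and the finiteness of reversals also hold for all other solutions of \eqref{OS}.

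\begin{remark}
If $x'=-\grad f(x)$, then $x$ is an extremal for $Q=\frac12|\grad f|^2$. Hence Theorem \ref{main} contains the convergence theorem of \cite{Loj}, the theorem on secants of \cite{KMP} and \cite[Theorem 1.1]{Ding}. None of these is used in the proof. For gradient flows, \cite{Ding,DJK} also allow subanalytic and more general test sets, which we do not treat.
\end{remark}

\begin{remark}
The theorem fails for $C^\infty$ data, by the previous remark and the nonconvergent gradient trajectory of \cite{PdM}. Assertion (2) also fails if friction or a gyroscopic force is added. Indeed, in $\mathbb C=\R^2$ the spiral $e^{(-1+i)t}$ solves both $x''=-2x'-2x$ and $x''=2ix'+2x$.
\end{remark}

\subsection{Hardy fields}\label{sub:hardy}

A \textit{Hardy field} is a field of germs at $+\infty$ of real functions that is closed under differentiation. A germ is \textit{hardian over} $K$ if it lies in a Hardy field containing $K$. Elements of a Hardy field are eventually monotone and of constant sign. So an inequality between two of them that holds frequently holds eventually. The derivative of a bounded element is integrable. An integrable element is $o(\gamma)$ for every non-integrable element $\gamma$. By l'H\^opital's rule, $y^\dagger=y'/y$ and $\log|y|/t$ have the same limit. Any element tending to $+\infty$ can be taken as a new independent variable.

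Every Hardy field lies in a maximal one. We use the following known results on a maximal Hardy field $H$.
\begin{itemize}
\item[(H1)] $H$ is real closed, contains $\R$, and is closed under $\exp$, $\log$ and primitives \cite{Ros}.
\item[(H2)] Let a pseudo-Cauchy sequence in $H$ have no pseudolimit in $H$, and let $P\neq0$ be a differential polynomial in one variable over $H$. Then there are $c_P\in H\setminus\{0\}$ and an interval of $H$ containing a tail of the sequence such that $P(y)\sim c_P$ for all $y$ in this interval.
\item[(H3)] Every monic linear differential operator over $H[i]$ is a product of operators of order one.
\end{itemize}
The last two hold because $H$ is $\omega$-free and newtonian \cite{MHF}. For (H2) see \cite[Theorem 14.0.2 and Section 11.4]{ADH}, and for (H3) see \cite[Section 14.5]{ADH}.

We shall do geometry over a Hardy field $H$ in a variable $\tau$, in two settings.
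\begin{itemize}
\item[(S)] $H$ is maximal, and \textit{definable} means semialgebraic over $H$.
\item[(A)] $H$ consists of the germs $g(e^\tau)$ with $g$ globally subanalytic, and \textit{definable} refers to globally subanalytic sets with parameters in $H$.
\end{itemize}
In both cases $H$ is an elementary extension of a polynomially bounded o-minimal structure on $\R$; see \cite{DM} for these structures. A definable object over $H$ is a real definable family evaluated at a parameter $\pi(\tau)$, with $\pi\in H^k$. A first order statement holds in $H$ if and only if it holds in $\R$ for all large $\tau$. We call this \textit{transfer}. A point $x\in H^n$ is a germ of a curve, so it has a derivative $\dot x\in H^n$.

\subsection{General results}\label{sub:gen}

The next two propositions are proved in the Appendix.

\begin{proposition}\label{touch}
Let $K$ be a countable Hardy field. Let $\varphi:[t_0,+\infty)\to[-\infty,+\infty)$ be upper semicontinuous and not eventually $-\infty$. Then there is a germ $f$, hardian over $K$, such that $f\geq\varphi$ eventually and $f=\varphi$ frequently.
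\end{proposition}

We call $f$ an \textit{envelope} of $\varphi$. When several envelopes are taken in succession, each is adjoined to $K$ before the next is taken, so that all lie in one Hardy field. A sequence of values at times $t_k\to\infty$ is treated as a function equal to $-\infty$ elsewhere.

\begin{proposition}\label{field}
In setting {\rm(S)} or {\rm(A)}, let $\mathscr G$ be a finite set of definable $C^1$ functions on open subsets of a ball of real radius in $H^n$. Let $\varepsilon>0$ be real and let $\Lambda\geq1$ be an integer. Then there are a definable map $\xi:H^n\to H^n$ and an integrable $\nu\in H$ such that:
\begin{enumerate}
\item $\langle\xi(x)-\xi(y),x-y\rangle\leq\varepsilon|x-y|^2$ for all $x,y$;
\item for large $\tau$, the real field $\xi(\tau,x)$ is locally Lipschitz, with $|\xi|\leq\nu$ and $|\partial_\tau\xi|\leq\nu$;
\item for every $g\in\mathscr G$ and every $x\in H^n$ in its domain,
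\[
\big|\nabla g(x)\cdot(\dot x-\xi(x))\big|\leq\varepsilon\big(|g(x)|+e^{-\Lambda\tau}|\nabla g(x)|\big).
\]
\end{enumerate}
\end{proposition}

Property (3) says that $\partial_\tau g+\xi\cdot\nabla g$ is close to the derivative of the germ $g(x)$. That derivative is controlled by the size of $g(x)$, through l'H\^opital's rule.

\begin{lemma}\label{decay}
If an extremal comes to rest, then $x'=O(t^{-1/4})$ and $\int_t^\infty|x'|=O(t^{-c})$ for some $c>0$.
\end{lemma}

\begin{proof}
\step{1}{A virial inequality}
Adding a constant to $Q$, we have $|x'|^2=2Q(x)$. Apply Proposition \ref{field} in setting (A) to $Q,h_1,\dots,h_n$ on a small subanalytic neighborhood of the closure of the orbit, with $\varepsilon=1/4$ and $\Lambda=12$. Write $s=e^\tau$. If $y\in H^n$ satisfies $h(y)=0$ and $0\leq Q(y)\leq s^{-2}$, then
\[
\nabla h_i(y)\cdot\dot y=0,\qquad \nabla Q(y)\cdot\dot y=\tfrac{d}{d\tau}Q(y)\leq(-2+o(1))Q(y).
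\]
Hence, at all such points,
\[
\xi\cdot\nabla Q\leq-\tfrac32Q+Cs^{-12},\qquad|\xi\cdot\nabla h_i|\leq Cs^{-12}.
\]
By transfer this holds for every large real $s$. Also $|\xi|\leq s^{-\beta}$ for some $\beta>0$, since $\nu$ is a subanalytic function of $s$ tending to zero. Keep $s$ fixed. By \eqref{EL}, for almost every $t$ with $|x'(t)|\leq1/s$,
\[
-\frac{d}{dt}\langle\xi(x),x'\rangle\geq\frac12|x'|^2-Cs^{-12}.
\]
Suppose $|x'|\leq1/s$ on $[t-2T,t+2T]$. We multiply by the square of a cutoff function and integrate by parts, getting
\begin{equation}\label{cacc}
\int_{t-T}^{t+T}|x'|^2\leq C\big(s^{-2\beta}T^{-1}+Ts^{-12}\big).
\end{equation}

\step{2}{Iteration}
Take $T=s^4$. Since $x''$ is bounded, \eqref{cacc} gives $|x'(t)|^3\leq Cs^{-4}$. So, for large $s$, the bound $|x'|\leq1/s$ on $[t_0,\infty)$ implies $|x'|\leq1/(2s)$ on $[t_0+2s^4,\infty)$. Iterating, we get $x'=O(t^{-1/4})$. Now use \eqref{cacc} with $t=3T$ and $s$ a small multiple of $T^{1/4}$. By the Cauchy--Schwarz inequality, $\int_{2T}^{4T}|x'|\leq C(T^{-\beta/4}+T^{-1/2})$. Summing over dyadic intervals concludes the proof.
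\end{proof}

The next lemma concerns the equation seen in a moving frame.

\begin{lemma}\label{conv}
Let $W,h_1,\dots,h_n$ be polynomials in $z\in\R^n$ whose coefficients lie in a Hardy field in the variable $\tau$ and are $O(e^{2\tau})$. Let $z(\tau)$ be a $C^2$ curve in the closed unit ball such that
\[
\ddot z-\dot z=\nabla W(\tau,z)+\sum_i\mu_i\nabla h_i(\tau,z)+O(e^{-4\tau}),
\]
with $\mu_i=O(e^{2\tau})$ and $\dot z=O(e^{3\tau/4})$. Assume that the functions $h_i(\tau,z(\tau))$ and their first derivatives are $O(e^{-4\tau})$. Then $z$ has finite length.
\end{lemma}

\begin{proof}
Let $K$ be a countable Hardy field containing $\tau$, $\log\tau$ and the coefficients. Set $\sigma=|\dot z|$ and $E_0=\frac12\sigma^2-W(\tau,z)$.

\step{1}{Energy relative to a hardian level}
Let $u=O(e^{2\tau})$ be hardian over $K$, and let $H$ be any maximal Hardy field containing $K$ and $u$. Apply Proposition \ref{field} to $g=W+u$ and the $h_i$, with $\varepsilon=1/20$ and $\Lambda=6$. Write $D=\partial_\tau+\xi\cdot\nabla$.

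If $y\in H$ and $|y|\leq Ce^{a\tau}$ with $a\geq1$, then $|\dot y|\leq(a+o(1))|y|+2e^{-\tau}$. By property (3) and transfer, we obtain on the unit ball, for large $\tau$,
\[
|Dg|\leq3|g|+3e^{-\tau},\qquad\text{and}\qquad|Dg|\leq1.7|g|+3e^{-\tau}\ \text{ where }|g|\leq e^{1.6\tau}.
\]
In the same way $Dh_i=O(e^{-4\tau})$ along $z$. Define
\[
E=E_0-u-\langle\xi,\dot z\rangle=\tfrac12\sigma^2-g-\langle\xi,\dot z\rangle .
\]
We have $|g|\leq\frac12\sigma^2+|E|+\nu\sigma$. Where $|g|>e^{1.6\tau}$, the bound on $\dot z$ gives $|g|\leq2|E|$. In all cases
\[
Dg\leq0.85\,\sigma^2+6|E|+2\nu\sigma+3e^{-\tau}.
\]
Since $\nabla h_i\cdot(\dot z-\xi)=\frac{d}{d\tau}h_i-Dh_i$, the equation gives, almost everywhere,
\[
\dot E=\sigma^2-\langle\xi,\dot z\rangle-Dg-\Big\langle\frac{d}{d\tau}\xi(\tau,z),\dot z\Big\rangle+O(e^{-\tau}).
\]
By (1) and (2), the last scalar product is at most $\sigma^2/20+\nu\sigma$. Therefore
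\begin{equation}\label{Edot}
\dot E\geq\frac{\sigma^2}{20}-6|E|-\nu_1^2
\end{equation}
for some integrable $\nu_1\in H$.

\step{2}{An inequality that does not involve $\xi$}
Let $\tau_k$ minimize $\sigma$ on $[2k,2k+1]$, and put
\[
L_k=\int_{2k}^{\tau_k}\sigma^2,\qquad R_k=\int_{\tau_k}^{2k+1}\sigma^2,\qquad A_k=\int_{\tau_k}^{\tau_{k+1}}\sigma^2 .
\]
Then $\sigma(\tau_k)^2\leq L_k+R_k$ and $A_k\geq R_k+L_{k+1}$. For a small absolute constant $\kappa>0$, define
\[
e_k=E_0(\tau_k)+\kappa(R_k-L_k)=O(e^{2\tau_k}).
\]
At $\tau_k$ we have $|\langle\xi,\dot z\rangle|\leq\kappa(L_k+R_k)+\nu^2/\kappa$. Hence
\[
-2\kappa R_k-\nu^2/\kappa\leq E(\tau_k)-\big(e_k-u(\tau_k)\big)\leq2\kappa L_k+\nu^2/\kappa .
\]
Write $-6|E|=b(\tau)E$ with $|b|\leq6$, and integrate \eqref{Edot} over $[\tau_k,\tau_{k+1}]$. The integrating factor lies between $e^{-18}$ and $e^{18}$. For $\kappa$ small, the terms $R_k$ and $L_{k+1}$ are absorbed by $A_k$. We find, for large $k$,
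\begin{equation}\label{cross}
e_k=u(\tau_k)\quad\Longrightarrow\quad e_{k+1}-u(\tau_{k+1})\geq c_0A_k-\nu_2(\tau_k)^2 .
\end{equation}
Here $\nu_2\in H$ is positive and integrable, and depends on $u$. The sequence $e_k$ and the constant $c_0>0$ do not depend on $u$.

\step{3}{Conclusion}
Suppose that $\Theta(\tau)=\int^\tau\sigma$ is unbounded. Let $\ell$ be the smaller of $\log\tau$ and an envelope of $\Theta$. Then $\ell\to\infty$ and $\ell\leq\Theta$ frequently. The germ $\gamma=\dot\ell$ is not integrable and $\tau^{-2}\leq\gamma\leq1$, so $\gamma(\tau+3)\sim\gamma(\tau)$.

Let $u_0$ be an envelope of $(e_k)$ and put $f_k=(e_k-u_0(\tau_k))/\gamma(\tau_k)$. For large $k$ we have $f_k\leq0$, with equality infinitely often. For $k$ in the infinite set $S=\{k:f_k\geq-1\}$, define
\[
d_k=\max\Big\{0,\ f_k-f_{k+1}+\frac{c_0A_k}{\gamma(\tau_{k+1})}\Big\}.
\]
Let $d$ be an envelope of $(d_k)_{k\in S}$. Let $f$ be an envelope of the values $f_k$ at those $k\in S$ where $d_k=d(\tau_k)$. The germ $f$ is bounded. We apply \eqref{cross} to $u=u_0+\gamma f$, with $H$ containing all these envelopes. Since $\nu_2=o(\gamma)$, for infinitely many $k$
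\[
d(\tau_k)=d_k\leq|f(\tau_{k+1})-f(\tau_k)|+\frac{\nu_2(\tau_k)^2}{\gamma(\tau_{k+1})}\leq3|\dot f(\tau_k)|+\nu_2(\tau_k).
\]
Thus $d\leq3|\dot f|+\nu_2$ eventually, and $\sum_{k\in S}d_k<\infty$.

Start from a large index with $f_k=0$. By induction, all later indices belong to $S$. Summing and using $f_k\leq0$, we get $\sum A_k/\gamma(\tau_{k+1})<\infty$, that is, $\int^\infty\sigma^2/\gamma<\infty$. The Cauchy--Schwarz inequality yields $\Theta^2=O(\ell)$. This contradicts $\ell\leq\Theta$ frequently.
\end{proof}

The last general result is linear.

\begin{lemma}\label{lin}
Let $H$ be a maximal Hardy field. Let $L_0\in H^{d\times d}$ satisfy $|L_0|\leq m$, with $m\in H$ and $m\geq1$. Let $\omega\in H$ be positive. For large $T$, the operator $\frac{d}{dt}-L_0$ has a linear right inverse on $[T,\infty)$ that sends continuous functions bounded by $\omega$ to functions bounded by $C(t^2m)^d\omega$.
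\end{lemma}

\begin{proof}
By (H3) and the cyclic vector theorem, a change of basis over $H[i]$ makes the system triangular. By the Gram--Schmidt process, the change of basis can be taken unitary. Its derivative then tends to zero, so the new entries are $O(m)$.

Consider a scalar equation $\zeta'=\lambda\zeta+b$ with $\lambda\in H[i]$ and $|b|\leq\omega$. The germ $t^2\omega\exp(-\int\operatorname{Re}\lambda)$ is eventually monotone. We vary the constant from $T$ if it increases and from $+\infty$ otherwise. In both cases $|\zeta|\leq t^2\omega$. It remains to solve the $d$ equations in turn, return to the original basis and take real parts.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{sub:proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{decay}, $x$ converges to a point $\overline x$ at the stated rate. Since $x'\to0$ and $x''\to\nabla Q(\overline x)$, this point is critical. This proves (1). We take $\overline x=0$.

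The curve $X=(x,x')$ solves an analytic equation $X'=v(X)$ near $0\in\R^{2n}$, given by the first equality in \eqref{EL}. Let $\mathcal O$ be the ring of real analytic germs at $0\in\R^{2n}$. Call a \textit{reference} a solution $A$ of this equation, defined for large $t$, such that $A=O(t^{-c})$ for some $c>0$ and $g(A)$ eventually has constant sign, possibly zero, for every $g\in\mathcal O$. The germs $g(A)$ then generate a Hardy field. The zero solution is a reference, and we have to prove that $X$ is one.

Let $A\neq X$ be a reference and put $\delta=|X-A|$. Then $\delta>0$ and $|\delta'|\leq C\delta$. Call a function \textit{flat} if it is $O(\delta^k)$ for every $k$.

\step{1}{$X$ is hardian up to a flat error}
Fix finitely many elements of $\mathcal O$, including $Q$, the $h_i$ and the coordinates. Let $K$ be a countable Hardy field containing $t$ and the values at $A$ of these elements and of all their partial derivatives. Take successively an envelope $\overline\delta$ of $\delta$, envelopes $a_j$ of the coordinates $x_j$, and an envelope $\rho$ of $|x-a|$. At the touching times we read that $\overline\delta=O(t^{-c})$, that $a$ is within $O(\overline\delta)$ of the position part of $A$, and that $\rho=O(\overline\delta)$.

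Suppose $\rho\geq\overline\delta^{\,k}$ for some $k$. Set
\[
z=\frac{x-a}{\rho},\qquad s=\int^t\frac{dt}{\rho^2},\qquad\tau=\log s .
\]
Then $s\to\infty$ and $s\leq Ct/\rho^2\leq\overline\delta^{\,-C}$. A direct computation gives
\[
\dot z=s\rho\,(x'-a'-\rho'z),\qquad\ddot z-\dot z=s^2\rho^3(x''-a''-\rho''z).
\]
By Lemma \ref{decay}, $\dot z=O(s\rho t^{-1/4})=O(s^{3/4})$. Let $Q^N$ and $h_i^N$ be the Taylor polynomials of order $N$ at the position part of $A$. We use the polynomials
\[
W=s^2\rho^2\Big[Q^N(a+\rho z)-\rho\langle a'',z\rangle-\tfrac12\r\rho\rho''|z|^2\Big],\qquad h_i^N(a+\rho z),
\]
and the multipliers $s^2\rho^2\mu_i$. Their coefficients and the multipliers are $O(s^2)$. All truncation errors are $O(s^2\overline\delta^{\,N})$, hence $O(s^{-4})$ for large $N$. By Lemma \ref{conv}, $z$ converges. But $|z|=1$ frequently, while each coordinate of $z$ vanishes frequently. This is impossible.

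Hence $x-a=O(\overline\delta^{\,k})$ for every $k$. The same holds for $x'-a'$, by interpolation on $[t,t+1]$, as $x''-a''$ is bounded. Put $B=(a,a')$. The hardian germ $|B-A|/\overline\delta$ tends to $1$ along the touching times of $\overline\delta$, so it tends to $1$. Therefore $\delta\sim\overline\delta$, and $X-B$ is flat.

\step{2}{The ideal of flat functions}
Let $g\in\mathcal O$, and include it in Step 1. Taylor's formula at $A$ gives $g(X)=T_N+O(\delta^{N+1})$, where $T_N$ is a polynomial in $B-A$ over $K$. So either $g(X)$ is flat, or it eventually has constant sign and $|g(X)|\geq\delta^k$ for some $k$. Consequently
\[
I=\{g\in\mathcal O:\ g(X)\text{ is flat}\}
\]
is a prime ideal. It is invariant under $v$. Indeed, if $vg\notin I$, integration over $[t,t+1]$ shows that $g(X)$ is not flat.

If all elements of $I$ eventually vanish on $X$, the proof is finished. Otherwise, let $\eta>0$ be an envelope of $\sum_j|g_j(X)|$, where the $g_j$ generate $I$. We take it over a field furnished by Step 1, so $\eta$ is flat.

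\step{3}{A better reference}
Let $r$ be the height of $I$. By the Jacobian criterion for convergent power series \cite[\S30]{Mat}, we may choose the generators and split the coordinates as $X=(p,q)$, with $q\in\R^r$, so that
\[
\Delta=\det\partial_q(g_1,\dots,g_r)\notin I,\qquad G\,I\subset(g_1,\dots,g_r)\ \text{ for some }G\notin I .
\]
All elements of $I$ vanish near $0$ on the manifold $Y=\{g_1=\dots=g_r=0,\ G\Delta\neq0\}$. Hence $v$ is tangent to $Y$ near $0$.

Both $|G(X)|$ and $|\Delta(X)|$ are bounded below by a power of $\delta$. By the implicit function theorem there is $k$ with the following property. For large $t$ and $|\zeta|\leq\eta^{2/3}$, there is a locally unique point $\Psi_t(\zeta)\in Y$ with first component $p(t)+\zeta$, and
\[
|\Psi_t(0)-X(t)|\leq\delta^{-k}\eta,\qquad|D\Psi_t|+|D^2\Psi_t|\leq\delta^{-k}.
\]
The curve $\Psi_t(\zeta(t))$ is a trajectory of $v$ if
\begin{equation}\label{shadow}
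\zeta'=v_p(\Psi_t(\zeta))-v_p(X)=L(t)\zeta+R(t,\zeta).
\end{equation}
Here $L$ is $\partial_pv_p-\partial_qv_p(\partial_qg)^{-1}\partial_pg$ evaluated at $X$, with $g=(g_1,\dots,g_r)$. We have $R(t,0)=O(\delta^{-k}\eta)$, and the Lipschitz constant of $R$ in $\zeta$ is flat.

Include $v$ and the $g_j$ among the germs of Step 1. For every $N$, Taylor's formula gives $L=L_0+O(\delta^N)$, where $L_0$ lies in a Hardy field containing $\overline\delta$ and $\eta$. The matrix $L_0$ is bounded by a power of $1/\delta$ independent of $N$. So the loss in Lemma \ref{lin} is at most $\delta^{-k_1}$, with $k_1$ independent of $N$. Take $N>k_1$ and $\omega=\overline\delta^{\,k_1}\eta^{2/3}$. The contraction principle, in the norm $\sup|\zeta|/\eta^{2/3}$, solves \eqref{shadow} on a half-line.

We obtain a solution $\widetilde A$ in $Y$ with $|X-\widetilde A|\leq\eta^{1/2}$. If $g\in I$, then $g(\widetilde A)$ eventually vanishes. If $g\notin I$, then $g(\widetilde A)\sim g(X)$. Thus $\widetilde A$ is a reference.

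\step{4}{Conclusion}
We have $\widetilde A\neq X$. Let $\widetilde I$ be the prime ideal associated with $\widetilde A$. Since $|X-\widetilde A|\leq\delta$, we have $\widetilde I\subset I$. The inclusion is strict, because $\sum|g_j(X)|=\eta\geq|X-\widetilde A|^2$ frequently. A chain of prime ideals of $\mathcal O$ has length at most $2n$. So the procedure stops in Step 2 after finitely many repetitions, which proves (2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By (2), the germs $g(x,x')$ generate a Hardy field, so they are eventually monotone. The coordinates of the secant lie in its real closure. They are bounded and eventually monotone, which gives the finite length. L'H\^opital's rule, applied to $(x_j-\overline x_j)/|x-\overline x|$, gives the limit of the tangents.
\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

For an analytic cost, the optimality system with its terminal condition already forces a precompact solution to converge, and forces every analytic output to be eventually monotone. Optimality and hyperbolicity are not needed for this.

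Several questions are left open. We have not treated subanalytic test sets, nor bounded the number of crossings uniformly in the extremal. The exponent $c$ in Theorem \ref{main} is not explicit. Finally, the gyroscopic example shows that a general drift in the state equation must be excluded, and it would be useful to know which drifts can be allowed.

\appendix

\section{Proof of Proposition \ref{field}}

\begin{proof}
Put $\omega=e^{-\Lambda\tau}$ and $d_Z=\min\{1,\dist(\cdot,Z)\}$, with $d_\varnothing=1$. All sets and maps are definable over $H$. Constants are real.

\step{1}{A gradient bound}
For a function $g$ on an open subset of $H^d$, there is a closed set $\Sigma$ of dimension less than $d$, containing the boundary of the domain, such that
\begin{equation}\label{grad}
d_\Sigma\,|\nabla g|\leq C|g|\quad\text{outside }\Sigma .
\end{equation}
We recall the argument of \cite[Lemma 2.2]{Ding}, applied to the real family defining $g$. Choose $\Sigma$ so that outside it $g$ is $C^2$, and $g$, $\partial_ig$ and, where $g\neq0$, $\partial_i(\partial_ig/g)$ have locally constant sign. From a point where $g\neq0$, the function $|\partial_ig/g|$ is nondecreasing along one of the two segments of length $d_\Sigma/2$ parallel to the $i$th axis. The values of $|g|$ at its ends differ by a factor of at least $\exp(d_\Sigma|\partial_ig/g|/2)$. If this exponent were unbounded on the family, definable choice would contradict polynomial boundedness.

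\step{2}{The inductive statement}
For a set $Z$ in a ball of real radius, let $P(Z)$ be the following assertion. For every finite $\mathscr G$ and every real $\varepsilon>0$ there is $\xi:H^n\to H^n$ such that:
\begin{itemize}
\item[(a)] all values of $\xi$ are integrable germs;
\item[(b)] $\xi$ is $(\Lambda+\varepsilon)$-Lipschitz and satisfies (1);
\item[(c)] $|\nabla g\cdot(\dot x-\xi(x))|\leq\varepsilon\big(|g|+(d_Z+\omega)|\nabla g|\big)$ on the domain of each $g\in\mathscr G$.
\end{itemize}
$P(\varnothing)$ holds with $\xi=0$, since $\dot x\to0$. We prove $P(Z)$ by induction on $d=\dim Z<n$.

Up to a set of smaller dimension, $Z$ is a finite union of $C^2$ graphs over open subsets of coordinate $d$-planes, with slope bounded in terms of $n$. We add these graphs one at a time. So let $S$ be such a graph, and assume $P(X\cup Y)$ for a set $X$ and all $Y$ of dimension less than $d$. Fix such a $Y$. We prove $P(Z)$ for $Z=X\cup Y\cup S$.

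Given $\mathscr G$ and $\varepsilon$, choose small positive rationals $\theta$ and $\varepsilon_1=\Lambda/J$, with $J$ an integer. A much smaller $\varepsilon_2$ is chosen last. Constants in $O(\varepsilon_1)$ and $O(\theta)$ depend only on $n$ and $\Lambda$. Constants in $O(\varepsilon_2)$ may depend on all earlier choices.

After removing a set of smaller dimension, $S$ splits into finitely many disjoint, relatively open pieces. In suitable real orthonormal coordinates $x=(p,y)$, each piece is a graph $y=\Gamma(p)$ over an open set $\Omega$, with $|\nabla\Gamma|\leq\varepsilon_1$. By cell decomposition, we may assume $\Gamma$ is $C^2$ jointly in $(\tau,p)$. Write
\[
q=y-\Gamma(p),\qquad m=(p,\Gamma(p)).
\]
Below we delete further closed sets of smaller dimension from $\Omega$ without changing the notation.

\step{3}{Reduction to finitely many functions on the graph}
For $g\in\mathscr G$, put $\widetilde g(p,q)=g(p,\Gamma(p)+q)$ and $w=|g|+(|q|+\omega)|\nabla g|$. For fixed $p$, the vectors $\nabla_p\widetilde g/w$, where $w\neq0$, are bounded by $2/\omega$. As in \cite[Lemma 4.2]{Ding}, we select finitely many of them. Choose definably $q_1(p),\dots,q_l(p)$ so that the corresponding vectors form a basis of the span, with volume at least half the supremum. By Cramer's rule, all the other vectors are combinations of these with coefficients bounded by $2$.

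Let $\mathscr H$ consist of the components of the $q_j$, the functions $\widetilde g(p,q_j(p))$ for all $g\in\mathscr G$, and the entries of $\nabla\Gamma$. Extend them by zero where undefined. Shrink $\Omega$ so that $l$ is locally constant and the sets $\Sigma$ of Step 1 for these functions are excluded. By the chain rule, for any vector $u$ and any $\beta>0$,
\begin{equation}\label{span}
|\nabla f\cdot u|\leq\beta|f|\ \text{ for all }f\in\mathscr H\quad\Longrightarrow\quad|\nabla_p\widetilde g\cdot u|\leq2n\beta\,w .
\end{equation}

Let $Z_1$ be the union of $X$, $Y$ and the part of $\overline S$ outside the pieces, and let $\delta=d_{Z_1}$. Lifting segments to the graphs shows two things. First, $\dist(p,\partial\Omega)\geq\delta(m)/2$. Second, for a small $\eta>0$ depending only on $n$, the points of $S$ within $4\eta\delta(m)$ of $m$ belong to the piece of $m$. Hence the tubes
\[
\mathscr T=\{(p,y):\ p\in\Omega,\ |q|+\omega<\eta\,\delta(m)\}
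\]
are disjoint, their closures lie over the sets $\Omega$, and $|q|\leq2d_Z$ in them.

Apply $P(Z_1)$ with accuracy $\varepsilon_2$ to $\mathscr G$, the functions $f(p)$ for $f\in\mathscr H$, and the components of $q$. Call the field $\xi_1$. Let $V(p)$ be the $p$-component of $\xi_1(m)$ and put $u=\dot p-V(p)$. By (c) at $m$ and \eqref{grad}, in the tube
\begin{equation}\label{base}
|\nabla f\cdot u|\leq O(\varepsilon_2)|f|,\qquad f\in\mathscr H .
\end{equation}

\step{4}{The field in a tube}
Let $\chi_0$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$ and be affine in between. Put
\[
\lambda(r)=-\varepsilon_1\sum_{j=1}^J\chi_0(re^{j\varepsilon_1\tau}).
\]
Then $-\Lambda\leq\lambda\leq0$ and $|r\,\partial_r\lambda|\leq2\varepsilon_1$. For every bounded $q\in H^{n-d}$,
\begin{equation}\label{rate}
|\dot q-\lambda(|q|)q|\leq2\varepsilon_1(|q|+\omega).
\end{equation}
Indeed, if $\log|q|/\tau\to-a$ with $a\leq\Lambda$, then $\dot q=-aq+o(|q|)$ and $|\lambda+a|\leq\varepsilon_1$. Otherwise $q$ and $\dot q$ are $o(\omega)$. In $\mathscr T$ define
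\[
\xi_2=\big(V,\ \partial_\tau\Gamma+\nabla\Gamma\,V+\lambda(|q|)q\big).
\]
Its values are integrable. This follows from $\partial_\tau\Gamma=\frac{d}{d\tau}\Gamma(p)-\nabla\Gamma\,\dot p$ and the exponential decay of $\lambda q$.

By \eqref{span}, \eqref{base} and \eqref{rate},
\[
|\nabla g\cdot(\dot x-\xi_2)|=|\nabla_p\widetilde g\cdot u+\nabla_q\widetilde g\cdot(\dot q-\lambda q)|\leq\big(O(\varepsilon_1)+O(\varepsilon_2)\big)w .
\]
As $|q|\leq2d_Z$, the field $\xi_2$ satisfies (c) in $\mathscr T$.

Next, \eqref{base} gives
\[
\partial_\tau\nabla\Gamma+\nabla^2\Gamma\,V=\tfrac{d}{d\tau}\nabla\Gamma(p)-\nabla^2\Gamma\,u=O(\varepsilon_2),
\]
because the derivative of a bounded germ tends to zero. So the differential of $\xi_2$, where it exists, is within $O(\varepsilon_1)+O(\varepsilon_2)$ of the block diagonal matrix with blocks $\nabla V$ and $\lambda\,\mathrm{Id}$. The first block inherits (b) from $\xi_1$, up to $O(\varepsilon_1)$. Thus $\nabla\xi_2$ has norm at most $\Lambda+\varepsilon/2$ and symmetric part at most $\varepsilon/2$.

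\step{5}{Gluing}
In $\mathscr T$, let $\chi$ be the truncation to $[0,1]$ of
\[
2-2\Big(\frac{|q|+\omega}{\eta\,\delta(m)}\Big)^\theta .
\]
Set $\chi=0$ outside the tubes and $\xi=(1-\chi)\xi_1+\chi\xi_2$. This field is continuous and satisfies (a).

Where $\chi<1$, we have $\delta+\omega\leq C_\theta(d_Z+\omega)$. So $\xi_1$ satisfies (c) there, and hence $\xi$ satisfies (c) everywhere.

Condition (c) for $\xi_1$ and the components of $q$, taken at $m$, gives $|\xi_1(m)-\xi_2(m)|\leq O(\varepsilon_2)\delta(m)$. Therefore
\[
|\xi_1-\xi_2|\leq(2\Lambda+1)|q|+O(\varepsilon_2)\delta(m).
\]
Where $\nabla\chi\neq0$, we have $|\nabla\chi|\leq O(\theta)/(|q|+\omega)$ and $\delta(m)\leq C_\theta(|q|+\omega)$. Hence $|\nabla\chi|\,|\xi_1-\xi_2|=O(\theta)+O(\varepsilon_2)$. So $\nabla\xi$ obeys the bounds in (b) outside a set of smaller dimension. The mean value theorem and continuity give (b). The induction is complete.

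\step{6}{Conclusion}
Let $Z$ be the union of the sets $\Sigma$ of Step 1 for $g\in\mathscr G$. Then $P(Z)$, with a smaller $\varepsilon$, gives (1) and (3). The field vanishes outside a ball of real radius.

If all values of a definable function are integrable, so is the supremum of its modulus, which is at most twice one of them. This bounds $\xi$.

For the regularity in $\tau$, write $\xi(\tau,x)=F(\pi(\tau),x)$. Take a $C^1$ cylindrical cell decomposition on whose cells $F$ is $C^1$. The curve $\pi$ eventually stays in one cell. Let $\beta(\tau,x)$ be the infimum of $|u|+|dF(\dot\pi,u)|$ over the vectors $(\dot\pi,u)$ tangent to the cell of $(\pi,x)$. Since $F$ is Lipschitz in $x$, the Dini derivatives of $\xi(\cdot,x)$ are bounded by $C\beta$. The function $\beta$ is definable over $H$. At a bounded point $x\in H^n$ it is at most $|\dot x|+|\frac{d}{d\tau}\xi(x)|$, which is integrable. So its supremum on the ball is integrable, and (2) follows.
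\end{proof}

\section{Proof of Proposition \ref{touch}}

\begin{proof}
Let $H\supset K$ be a maximal Hardy field, and assume that it contains no envelope of $\varphi$. Then each $y\in H$ is either \textit{high}, meaning $y>\varphi$ eventually, or \textit{low}, meaning $y<\varphi$ frequently. This defines a cut $C_0$ of $H$, one side of which may be empty.

\step{1}{A chain of cuts}
Call a cut \textit{centered} at $b\in H$ if it is invariant under $y\mapsto b+2(y-b)$. It then has the form $b\pm D$, where $D$ is a cut of $H^{>0}$ invariant under multiplication by positive reals. The map $y\mapsto y^\dagger$ sends $H^{>0}$ onto $H$, and $y_1=o(y_2)$ implies $y_1^\dagger<y_2^\dagger$. So $D^\dagger$ is a cut of $H$.

As long as $C_i=b_i+\sigma_iD_i$ is centered, with $\sigma_i=\pm1$, define $C_{i+1}=D_i^\dagger$. We link functions accordingly:
\begin{equation}\label{link}
f_i=b_i+\sigma_i\exp\int f_{i+1}.
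\end{equation}
If $f_k\in H$, then $f_0\in H$. The side of $C_k$ on which $f_k$ lies decides whether $f_0$ is high or low, whatever the constants of integration. At each level we use the words ``high'' and ``lower'' for this orientation. Lowering $f_k$ after a time $T$, while keeping $f_0(T),\dots,f_{k-1}(T)$, lowers all the $f_i$ after $T$.

Suppose the chain is infinite. Let $G_i\subset H^{>0}$ be the multiplicative stabilizer of $D_i$, a convex subgroup, and let $W_i$ be its upper edge. With $e_i=\exp\int b_{i+1}$, the cut $D_i/e_i$ is invariant under squaring. Hence
\[
D_i=e_iW_i^{\pm1},\qquad D_{i+1}=W_i^\dagger .
\]

Each $G_i$ contains an unbounded germ. Otherwise $D_{i+1}$ would separate the integrable germs from the non-integrable ones. For $y\to\infty$, it would lie between $y^\dagger/y$ and $y^\dagger$. So $G_{i+1}$ would contain only bounded germs, and $e_{i+1}$ would have the largest integrable or the smallest non-integrable order of growth. Neither exists, as $e/(\int_t^\infty e)^{1/2}$ and $e/\int^te$ show.

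Take $p\in G_i$ unbounded and $y$ above $W_i$, if there is one. Then $p^\dagger<D_{i+1}<y^\dagger$. Comparing integrability, we find $y^\dagger<(\log y)^2p^\dagger$. Thus neither $(\log y)^2$ nor $y$ belongs to $G_{i+1}$. So $G_{i+1}\subset G_i$, and the inclusion is strict unless $G_i$ is closed under $\exp$. There are therefore three cases.
\begin{itemize}
\item[(I)] Some $C_k$ is not centered.
\item[(II)] The chain is infinite and some $G_k$ is closed under $\exp$. We take the least such $k$.
\item[(III)] The chain is infinite and $G_0\supsetneq G_1\supsetneq\cdots$.
\end{itemize}
Enlarge $K$ to a countable real closed Hardy subfield of $H$ that is closed under $\exp$. We require it to contain the $b_i$, the $e_i$ and, when they exist, unbounded elements of $G_i$ and of $G_i\setminus G_{i+1}$.

\step{2}{Countably many conditions that make $f_0$ hardian over $K$}
Each condition is only required to hold eventually. By (H1), it is enough that one $f_k$ be hardian over $K$.

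In case (I), we require $P(f_k)\neq0$ for every nonzero differential polynomial $P$ over $K$.

In case (III), we require each $f_i$ to lie on the same side as $C_i$ of each element of $K$. Put $u_i=\sigma_i(f_i-b_i)$. The ring $K[u_0,u_1,\dots]$ is closed under differentiation. Take an unbounded $g\in K\cap G_j\setminus G_{j+1}$. For $i>j$ we have $g^{-1}<u_i/e_i<g$. For positive $c\in K$, either $u_j/c$ or its inverse exceeds all powers of $g$. So every nonconstant Laurent monomial in the $u_i$, multiplied by $c$, tends to $0$ or $\infty$. Each nonzero polynomial then has a dominant term, and we get a Hardy field.

In case (II), take an unbounded element of $K\cap G_k$ as independent variable. Write $f_k=b_k+\sigma_ke_kw^{\pm1}$, and let $L_i$ be the $i$th iterated logarithm of $w$. We require $w$ to lie on the same side as $W_k$ of each element of $K$, and
\begin{equation}\label{tower}
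L_i'\geq1,\qquad|L_i^{(j)}|\leq L_i^2\qquad\text{for all }i,j .
\end{equation}
Put $w_0=w$ and $w_{i+1}=w_i^\dagger$. Let $\mathcal R_i$ be the ring of germs each of whose derivatives, including the one of order zero, is bounded by a power of $L_i$. For $i\geq1$ we have $w_i=L_iL_{i+1}V_i$, with $V_i\in\mathcal R_{i+2}$ and $V_i\geq1/2$. Indeed $V_1=L_3'$, and
\[
V_{i+1}=L_{i+3}'+\frac{L_{i+2}'+V_i^\dagger}{L_{i+1}L_{i+2}},
\]
where the quotient tends to zero with all its derivatives. Hence $\log w_i\sim\log L_i$. As $G_k$ is closed under $\exp$, each $L_i$ has the same position as $W_k$ relative to $K$. So $K[w_0,w_1,\dots]$ has dominant terms as before, and $w$ is hardian over $K$.

The upper side of $W_k$ is empty only if $k=0$ and $C_0$ is $\pm\infty$ or is adjacent to $b_0$. In that event we place there one hardian germ $w$, not necessarily in $H$, larger than all elements of $K$. We take it so large that the corresponding $f_0$ is high if the other side is low, and low if the other side is high. This is possible because every continuous germ is dominated by a hardian one \cite{Sjo}. On the lower side we then use only elements of $K$.

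\step{3}{Deformations}
Fix finitely many of the conditions. Let $g$ be high and near $C_k$. Let $h$ be lower than $g$ and sufficiently near $C_k$, on either side. For large $T$ we construct functions $g^\theta$, $0\leq\theta\leq\infty$, such that:
\begin{itemize}
\item $g^0=g$, and $g^\theta$ moves downward with $\theta$, continuously for locally uniform convergence;
\item $g^\theta=g$ before $T$, and $g^\theta$ lies between $g$ and $h$ afterwards;
\item eventually $g^\theta=g$ if $\theta<\infty$, and eventually $g^\infty=h$;
\item $f_k=g^\theta$ satisfies the fixed conditions on $[T,\infty)$.
\end{itemize}

\textit{Case (I).} For each $b\in H$ there is $d\in H$ such that $C_k$ lies between $b+d$ and $b+2d$. In any interval around $C_k$, some real convex combination $b$ of the endpoints is at distance $o(\text{length})$ from $C_k$. So there is an interval around $C_k$ of infinitely smaller length. No element of $H$ lies in all these intervals. Thus $C_k$ is the cut of a pseudo-Cauchy sequence without pseudolimit.

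By (H2), each of the fixed polynomials satisfies $P\sim c_P$ on an interval around $C_k$. Let $r$ bound their orders. If $g$ and $h$ are near $C_k$, then $|g-h|$ is negligible compared with their distance to the ends of this interval. So there is $\ell\in H$, tending slowly to $\infty$, such that
\[
g+(h-g)\sum_{j=0}^rc_je^{j\ell}
\]
lies in the interval for all real $c_j$. The value of $P/c_P$ on it is a polynomial in $(c_j)$ that tends to $1$ pointwise, hence uniformly on bounded sets. Let $\chi$ be a function whose first $r$ derivatives are bounded. By Vandermonde's formula, at each time $\chi(\ell)$ has the same $r$-jet as one of these sums, with bounded $c_j$. Hence, for a smooth step $\chi_1$ increasing from $0$ to $1$ on $[0,1]$, we may take
\begin{equation}\label{deform}
g^\theta=g+(h-g)\big[\chi_1(\ell-\ell(T))-\chi_1(\ell-\ell(T)-\theta)\big].
\end{equation}

\textit{Case (III).} Let $k$ be at least as large as the indices in the conditions. Any high $g=y_k$ is allowed whose chain $y_0,\dots,y_k\in H$ satisfies them. Use \eqref{deform} with $\ell=t$. Let $\overline y_0,\dots,\overline y_k=h$ be the chain in $H$ whose components of index less than $k$ agree with the $y_i$ at a fixed large time. If $h$ is near $C_k$, each $\overline y_i$ is near $C_i$, because $G_i$ is unbounded. For large $T$, each $f_i$ stays between $y_i$ and $\overline y_i$, so the conditions hold.

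\textit{Case (II).} Let $F$ be an iterated logarithm of $w$ deeper than those in the conditions. The fixed inequalities \eqref{tower} follow, for large $T$, from $F\geq t$, $F'\geq1$ and finitely many bounds $|F^{(j)}|\leq CF^C$. Let $\alpha<\beta$ be the values of $F$ corresponding to $g$ and $h$, in some order. We may assume $\alpha\geq2t$ and $\beta-\alpha\to\infty$.

Let $\psi$ be smooth, even and convex, with $\psi(a)=|a|$ for $|a|\geq1$. Set $\max^*(a,b)=(a+b+\psi(a-b))/2$ and $\min^*(a,b)=a+b-\max^*(a,b)$. For $t\geq T$ put
\[
F={\min}^*\big(\beta,{\max}^*(\alpha,S^\theta)\big),
\]
where
\[
S^\theta(t)=\begin{cases}\beta(T+1)+1+t+1/(T+\theta-t)_+&\text{if $g$ corresponds to $\beta$},\\ t+{\min}^*\big(\theta,1/(T+2-t)_+\big)&\text{if $g$ corresponds to $\alpha$},\end{cases}
\]
and $1/0=\infty$. Then $F'$ is a convex combination of derivatives that are at least $1$. Only arguments within bounded distance of $F$ contribute to its derivatives. The derivatives of each argument are bounded by powers of that argument, uniformly in $T$ and $\theta$. All the listed properties follow.

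\step{4}{Construction of the envelope}
Enumerate the conditions. At each stage we have a function $f_0\geq\varphi$ that eventually equals a high germ $y$. It satisfies the conditions treated so far, each from a fixed time on. We make two modifications at very large times, through \eqref{link}. In case (III) the depth $k$ increases by one at each stage.

First take $h$ high and nearer to the cut, and use $\theta=\infty$. As in case (III) above, the new $f_0$ stays above a fixed high germ obtained from $h$ by \eqref{link}. So $f_0\geq\varphi$ persists if $T$ is large. We choose $h$ so that the next condition eventually holds and Step 3 applies with it included. This modification is omitted if the high side is the single germ added in Step 2.

Then take $h$ low, and $T$ so large that $f_0>\varphi$ on $[T,\infty)$. The function $f_0^\infty$ is eventually a low germ. Hence
\[
\theta_*=\sup\{\theta:\ f_0^\theta\geq\varphi\text{ on }[T,\infty)\}
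\]
is finite, and $f_0^{\theta_*}\geq\varphi$. Equality holds at some time. Indeed, $f_0^{\theta_*+1}$ is eventually a high germ, so it exceeds $\varphi$ beyond some $T'$. If the inequality were strict on $[T,T']$, upper semicontinuity would allow a larger $\theta$. We keep $f_0^{\theta_*}$, which is again eventually high.

Let the times of the modifications tend to infinity, fast enough that the germs used at the $j$th stage are $C^j$ from then on. The limit $f_0$ satisfies all the conditions, so it is hardian over $K$. It dominates $\varphi$ and touches it at every stage.
\end{proof}

\section{General mathematical notation}

A property holds \textit{eventually} if it holds at all large times, and \textit{frequently} if it holds at arbitrarily large times. We write $f\sim g$ if $f/g\to1$, $y^\dagger=y'/y$ and $a_+=\max\{a,0\}$. Primes denote derivatives in $t$, and dots derivatives in $\tau$. The symbol $\nabla$ acts on the space variables. A germ is \textit{integrable} if it is integrable near $+\infty$. The letters $c$ and $C$ denote positive real constants that may change from line to line.

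\bigskip
\noindent\textit{Typographical correction.} In Step 1 of the proof of Theorem \ref{main}, the last term in the bracket defining $W$ is $-\frac12\rho\rho''|z|^2$.

\end{document}
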